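# Weighted Sparsity for Projective Algorithms: Complexity and Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projective (interior-point) algorithms repeatedly orthogonalize the rows of a rescaled $m\times n$ constraint matrix $A$. Given weights on the columns, we seek a row-equivalent matrix that minimizes the weight of the structural non-zeros left after orthogonalization. We show that this problem is NP-Hard even assuming the Matching Property and at most two non-zeros per column. Assuming the Matching Property, we give a randomized $O(\log^{3/2}n)$-approximation.

Our main result needs no non-degeneracy assumption, but allows a small change in the data. For every rational $A$, a deterministic algorithm perturbs each row by a relative amount at most $\varepsilon$ and comes within a factor $O(\log^4 n\,\log(n/\varepsilon))$ of the optimum for $A$. It runs in time polynomial in the input size and $\log(1/\varepsilon)$. For integer matrices with polynomially bounded subdeterminants, the factor $O(\log^4 n)$ is attained with no perturbation.

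## 0. Introduction

McCormick and Chang (1993) studied the Weighted Sparsity Problem (WSP): find a non-singular $T$ minimizing the weight of the non-zeros of $\hat A=TA$, where the weight $w_j$ says how often column $j$ is likely to be used. Their objective was designed for the Simplex Algorithm. They pointed out that projective algorithms call for another notion of sparsity, and left that case aside. They also observed that real matrices often violate their non-degeneracy assumption, the Matching Property (MP). This paper addresses both points.

A projective algorithm factors $\hat AD\hat A^T=LL^T$ for a changing positive diagonal matrix $D$. It then projects using $L^{-1}\hat AD^{1/2}$, whose rows are orthonormal. We apply the objective of WSP to this matrix.

Call two rows of $\hat A$ *adjacent* if some column is non-zero in both. Let $C_i$ be the connected component containing row $i$ in the graph on rows $1,\dots,i$. By Gram–Schmidt, row $i$ of $L^{-1}\hat A$ is a combination of the rows in $C_i$. So for every $D$, the number of non-zeros in column $j$ of $L^{-1}\hat A$ is at most the **depth**
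$$h_j(\hat A)=\bigl|\{\,i \mid \text{some row in } C_i \text{ is non-zero in column } j\,\}\bigr|.$$
A zero column is given depth 1.

Depth also measures the cost of rank-one updates such as those in Karmarkar (1984). Changing $d_{jj}$ alters at most $h_j$ columns of $L$ and takes $O(h_j^2)$ operations (Davis and Hager (1999)). For a fixed $p\ge1$ we therefore put
$$c_p(\hat A)=\Bigl(\sum_j w_j\,h_j(\hat A)^p\Bigr)^{1/p},$$
and consider the

**Projective Weighted Sparsity Problem (PWSP):** Given a rational $m\times n$ matrix $A$ of rank $m$ and positive rational weights $w$, find a non-singular $T$ minimizing $c_p(TA)$.

Choosing $T$ includes choosing the order of the rows. We assume that $n\ge2$. We also consider the **height** $\max_j h_j$. This is the height of the elimination tree, which governs the running time of the linear programming algorithm of Dong, Lee and Ye (2021).

The table summarizes our results. With unit weights, each approximation factor also holds for the height.

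| Assumption on $A$ | Perturbation | Result for PWSP |
|---|---|---|
| (MP), at most 2 nz/column | none | NP-Hard for $p=1$, Thm 3.1 |
| (MP) | none | factor $O(\log^{3/2}n)$, randomized, Thm 4.1 |
| integer, $m\times m$ minors bounded by $\kappa$ | none | factor $O(\log^3n\,\log(n\kappa))$, Cor 5.7 |
| none | relative $\varepsilon$ per row | factor $O(\log^4n\,\log(n/\varepsilon))$, Thm 5.1 |

The last line is the main result. Errors in the data are the usual argument for assuming (MP). Here a tolerance for very small errors lets us drop (MP), and compete with transformations that exploit every numerical cancellation in $A$.

Section 1 reviews earlier work. Section 2 reduces PWSP to finding balanced partitions of the columns, and Section 3 proves NP-Hardness. Section 4 finds the partitions under (MP), and Section 5 finds them in general. Section 6 applies the method to hierarchical low-rank matrices.

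## 1. Review of Previous Results

A matrix has **(MP)** if the rank of each submatrix equals the size of a maximum matching among its non-zeros. Under (MP), Hoffman and McCormick (1984) solve the unweighted version of WSP by minimum cuts. McCormick and Chang (1993) show that WSP under (MP) is NP-Hard with three non-zeros per row and column, and polynomial with two per row or column.

If $T$ must be a permutation, recursive separation approximates the height within $O(\log^2n)$ (Bodlaender, et al. (1995)). The separators of Feige, Hajiaghayi and Lee (2008) improve this to $O(\log^{3/2}n)$. Our outer recursion is the same.

For general $T$, Chan, et al. (2022) identify the minimum height $d$ with a matroid parameter. They attain height $4^d$ in polynomial time, and height $d$ by a fixed-parameter algorithm. The algorithms of Korhonen and Oum (2026) for the related parameter branch-width take time exponential in the width. The partitions that we need are balanced cuts for a symmetric submodular function. Svitkina and Fleischer (2011) approximate such cuts within $O(\sqrt{n/\log n})$, and show that this order is best possible using only polynomially many function values. We know of no published polylogarithmic guarantee over all row operations.

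We shall use the following tools. The sets $C_i$ are the subtrees of the **elimination forest** (see Liu (1990)), in which we count each node as its own ancestor. Of two adjacent rows, the later is an ancestor of the earlier. Thus all rows that are non-zero in column $j$ are ancestors of the first such row, and $h_j$ is the number of ancestors of that row.

Call a cut in an $N$-node directed network *$c$-balanced* if each side has at least $cN$ nodes.

**Theorem 1.1** (Agarwal, et al. (2005)): For each constant $0<c<1/2$ there are a constant $c'>0$ and a randomized polynomial algorithm that finds a $c'$-balanced directed cut whose capacity is $O(\sqrt{\log N})$ times the minimum capacity of a $c$-balanced one.

**Theorem 1.2** (Grötschel, Lovász and Schrijver (1988), Chapter 6): Suppose that a polytope is defined by inequalities of known polynomial encoding length. Given a separation oracle, the Ellipsoid Algorithm decides in polynomial time whether the polytope is empty.

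The **gap** between two subspaces of equal dimension is $\|P-P'\|_2$, where $P,P'$ are their orthogonal projectors. It equals the largest distance from a unit vector of one subspace to the other subspace. Passing to orthogonal complements preserves it. The gap between two matrices means the gap between their row spaces.

## 2. Combinatorializing the Objective

Let $E=\{1,\dots,n\}$, and write $\bar Z=E\setminus Z$. Let $V$ be the row space of $A$, and let $V(Z)$ consist of the vectors of $V$ that vanish outside $Z$. The **connectivity** of $Z$ is
$$\lambda(Z)=m-\dim V(Z)-\dim V(\bar Z)=\operatorname{rank}A_{\bullet Z}+\operatorname{rank}A_{\bullet\bar Z}-m. \tag{2.1}$$
It depends only on $V$. It is at most the number of rows that have non-zeros in both $Z$ and $\bar Z$.

We compare our output with **competitors** $A^*$, which are real $m\times n$ matrices of rank $m$. Their depths and connectivities are written $h^*$ and $\lambda^*$. Call $Z\subseteq E$ *$b$-balanced for $X$* if both $X\cap Z$ and $X\setminus Z$ have weight at least $b\,w(X)$.

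Let $t(X)$ be the least $t$ such that the columns of $X$ with $h^*_j\le t$ have weight at least $w(X)/2$. Those with $h_j^*\ge t(X)$ also have at least this weight, so
$$w(X)\,t(X)^p\le 2\sum_{j\in X}w_j(h_j^*)^p. \tag{2.2}$$

**Lemma 2.1:** If no column of $X$ weighs more than $w(X)/8$, then some $Z^*$ is $\frac18$-balanced for $X$ and has $\lambda^*(Z^*)\le t(X)$.

**Proof:** Add a root above the elimination forest of $A^*$. Hang each column as a leaf below its first non-zero row, or below the root if it is zero. Give mass $w_j$ to each $j\in X$ with $h_j^*\le t(X)$, and no mass to anything else. The total mass $W$ is at least $w(X)/2$, so each leaf has mass at most $W/4$.

Let $v$ be a lowest node whose subtree has mass greater than $W/2$. Each child subtree of $v$ has mass at most $W/2$. Some union of them has mass between $W/4$ and $W/2$: take one of mass at least $W/4$ if there is one, and otherwise add them one at a time. The set $Z^*$ of columns in this union is $\frac18$-balanced for $X$.

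Rows in the union vanish outside $Z^*$. Any other row that meets $Z^*$ is an ancestor of $v$. There are at most $t(X)$ such rows, since a column of positive mass lies below $v$. ∎

A **splitting tree** is a binary tree of sets with root $E$ and singleton leaves, in which the children $X',X''$ of an internal node $X$ partition $X$. Put
$$g(X)=\dim V(X)-\dim V(X')-\dim V(X'').$$

**Lemma 2.2:** Given a splitting tree, we can find in polynomial time a matrix $\hat A$ whose rows form a basis of $V$, with
$$h_j(\hat A)\le1+\sum_{\text{internal }X\ni j}g(X).$$
Moreover, $g(X)\le\lambda(Z)$ whenever $Z\cap X=X'$.

**Proof:** Visit the nodes in postorder. At a leaf $\{j\}$, list a basis of $V(\{j\})$, which has at most one vector. At an internal node $X$, list $g(X)$ vectors that extend the bases of its children to a basis of $V(X)$.

Suppose that row $i$ is listed at $X$. Every earlier row is supported in $X$ or in $\bar X$, so all rows of $C_i$ are supported in $X$. This gives the bound on $h_j$.

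If $Z\cap X=X'$, then $V(X)\cap(V(Z)\oplus V(\bar Z))=V(X')\oplus V(X'')$. Hence $V(X)/(V(X')\oplus V(X''))$ embeds in $V/(V(Z)\oplus V(\bar Z))$, which has dimension $\lambda(Z)$. ∎

For example, let $A=(I\ \ a)$, where the column $a$ has no zeros. This matrix has (MP) and already has the fewest possible non-zeros. Every ordering of its rows has height $m$. But $\lambda\le1$, so Lemma 2.2 gives height at most $1+\lceil\log_2n\rceil$.

Now fix a class of competitors, a number $\rho\ge1$, and a non-negative set function $\psi$ with $\psi(\{j\})\le1$ for all $j$. A **$(\psi,\rho)$-splitter** takes a set $X$ as in Lemma 2.1. It returns a $Z$ that is $b$-balanced for $X$, for a constant $0<b\le\frac18$, and that satisfies $\psi(Z)\le\rho\,t(X)$ for every competitor.

The **Dissection Algorithm** starts from $E$ and splits each non-singleton $X$ into $X\cap Z_X$ and $X\setminus Z_X$. If some $j\in X$ weighs more than $w(X)/8$, it takes $Z_X=\{j\}$. Otherwise it gets $Z_X$ from the splitter. Define
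$$K_j=\sum_{\text{internal }X\ni j}\psi(Z_X),\qquad l_0=\lceil (p+1)b^{-1}\ln n\rceil .$$
The root has level 0. Call $j$ *light* if its leaf has level greater than $l_0$.

**Lemma 2.3:** Suppose that $h_j(\hat A)\le1+\alpha K_j$ for every column that is not light. Then every competitor satisfies
$$c_p(\hat A)\le(2+2\alpha\rho l_0)\,c_p(A^*).$$
With unit weights the same factor holds for the height.

**Proof:** An internal node at level $l$ weighs at most $(1-b)^lw(E)$. So each light column weighs at most $w(E)/n^{p+1}$. Since $h_j\le n$, the light columns contribute at most $w(E)\le c_p(A^*)^p$ to $c_p(\hat A)^p$.

Put $u_l(j)=t(X)$ if $j$ lies in an internal node $X$ at level $l$, and $u_l(j)=0$ otherwise. Nodes at one level are disjoint, so (2.2) bounds the weighted $p$-norm of $u_l$ by $2c_p(A^*)$. A column that is not light has $K_j\le\rho\sum_{l<l_0}u_l(j)$. Minkowski's inequality now gives the result.

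With unit weights no column is light, and each $u_l(j)$ is at most the height of $A^*$. ∎

## 3. PWSP is NP-Hard

The restriction to two non-zeros per column, which makes WSP easy, does not do so for PWSP.

**Theorem 3.1:** PWSP with $p=1$ is NP-Hard, even with (MP) and at most two non-zeros per column.

We reduce from the following problem, which Peeters (2003) proved NP-Hard.

**Maximum Edge Biclique (MEB):** Given a bipartite graph with sides $N_1,N_2$, find the maximum $\beta$ of $|N_1'|\,|N_2'|$ over completely joined subsets $N_1'\subseteq N_1$, $N_2'\subseteq N_2$.

**Proof of Theorem 3.1:** Let $G$ be the complement of the given graph, so that $N_1$ and $N_2$ are cliques of $G$. Give $A$ one row for each of the $m$ nodes. Each node gets a singleton column of weight $2m^3$. Each edge of $G$ gets three columns of weight 1, with non-zeros at its two ends. Use distinct primes for all the non-zeros.

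To check (MP), take a square submatrix with a perfect matching, and expand its determinant along singleton rows and columns as long as possible. What remains is a union of cycles. Each cycle contributes a sum or difference of two different products of primes, which is non-zero.

Given a non-singular $T$, label the rows of $TA$ by the nodes so that row $i$ uses row $i$ of $A$ with a non-zero multiplier. By (MP), this row is zero in at most one of the three columns of any edge at $i$. So nodes adjacent in $G$ give adjacent rows of $TA$. Also, the depth of the singleton column of $i$ is at least the number of ancestors of row $i$. The singleton columns thus have total depth at least $m(m+1)/2-q$, where $q$ counts the incomparable pairs in the elimination forest.

Each of $N_1,N_2$ is a chain in this forest. Let $N_1'$ consist of the nodes of $N_1$ that are not ancestors of the lowest node of $N_2$, and define $N_2'$ symmetrically. The incomparable pairs are exactly $N_1'\times N_2'$. They are non-adjacent in $G$, so $q\le\beta$.

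Conversely, permute the rows of $A$ so that an optimal biclique comes first. The singleton columns then have total depth $m(m+1)/2-\beta$. The edge columns always cost less than $2m^3$ in total, so the optimum of PWSP determines $\beta$. ∎

## 4. PWSP is Approximable under (MP)

**Theorem 4.1:** Assuming (MP), a randomized polynomial algorithm approximates PWSP within $O(\log^{3/2}n)$ with high probability. With unit weights the same holds for the height.

The reason is that (MP) makes $\lambda$ a directed cut function.

**Lemma 4.2:** Assuming (MP), we can build a directed network with $O(n)$ nodes, including the elements of $E$, with the following property. For every $Z$, the minimum capacity of a cut whose source side meets $E$ in $Z$ is $\lambda(Z)$.

**Proof:** Fix a matching $M$ of all the rows, and let $B$ be its set of columns. For a row set $U$, let $\Gamma(U)$ be the set of columns that it meets. By (MP) and König's theorem,
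$$\dim V(Z)=\max_U\bigl(|U|-|\Gamma(U)\setminus Z|\bigr).$$
Put $f(Z)=|Z\cap B|-\dim V(Z)$, so that $\lambda(Z)=f(Z)+f(\bar Z)$.

Create nodes $j$ and $j'$ for each column, and $r_i$ for each row. Add arcs of infinite capacity $j\to j'$ for all $j$, and $r_i\to j'$ whenever $a_{ij}\ne0$. Add unit arcs $M(i)'\to r_i$ for all $i$, and $j'\to j$ for $j\notin B$.

Let the source side of a cut meet the three kinds of nodes $j$, $j'$, $r_i$ in $Z$, $Y$, $U$. The cut is finite exactly when $Y\supseteq Z\cup\Gamma(U)$. Its capacity is then
$$|Y\cap B|-|U|+|(Y\setminus Z)\setminus B|=|Z\cap B|-|U|+|Y\setminus Z|.$$
The minimum over $Y$ and $U$ is $f(Z)$. A second copy of the network with all arcs reversed has minimum $f(\bar Z)$. Identify the two copies along $E$. ∎

**Proof of Theorem 4.1:** The competitors are the matrices row-equivalent to $A$, so $\lambda^*=\lambda$. Let the network of Lemma 4.2 have $N$ nodes. Take $c'$ from Theorem 1.1 with $c=\frac1{10}$, and put $K=N\max(44,2/c')$.

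Given $X$, attach $\lfloor Kw_j/w(X)\rfloor$ new nodes to each $j\in X$ by infinite arcs in both directions. (A sufficiently large polynomial serves as infinity.) The network now has between $K$ and $K+N$ nodes. By Lemmas 2.1 and 4.2, it has a cut of capacity at most $t(X)$ with at least $K/8-n\ge(K+N)/10$ nodes on each side.

Theorem 1.1 finds a cut of capacity $O(\sqrt{\log n})\,t(X)$ with at least $c'K-N\ge c'K/2$ new nodes on each side. Its source side meets $E$ in a set $Z$ that is $(c'/2)$-balanced for $X$, and $\lambda(Z)$ is at most its capacity. After repetition to make failure unlikely, this is a $(\lambda,O(\sqrt{\log n}))$-splitter. Apply Lemma 2.2, and then Lemma 2.3 with $\alpha=1$. ∎

## 5. PWSP is Approximable without (MP), up to a Small Perturbation

**Theorem 5.1:** Given any instance of PWSP and a rational $0<\varepsilon\le\frac12$, a deterministic algorithm finds a rational $m\times n$ matrix $\hat A$ of rank $m$ such that:

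1. The gap between $\hat A$ and $A$ is at most $\varepsilon$. In particular, $\hat A=TA'$ with $T$ non-singular and $\|A'_{i\bullet}-A_{i\bullet}\|\le\varepsilon\|A_{i\bullet}\|$ for all $i$.
2. For every real $m\times n$ matrix $A^*$ of rank $m$ within gap $\varepsilon^2/(3n)^7$ of $A$,
$$c_p(\hat A)\le O(\log^4n\,\log(n/\varepsilon))\,c_p(A^*).$$

With unit weights the same factor holds for the height. The running time is polynomial in the input size and $\log(1/\varepsilon)$.

The competitors in (2) include every matrix row-equivalent to $A$.

We no longer have a network representing $\lambda$. Instead, each scaling of the columns gives a graph whose cuts are lower bounds on $\lambda$. We put all these graphs into one linear program, and round its solutions to cuts that are small for a smoothed version of $\lambda$.

Call the numbers $(1+\frac1{2n})^a$, $a=0,1,\dots$, *grid values*. Fix a grid value $R\ge2$ and put $\tau=\ln R$. A *grid vector* is a $y\in[0,\tau]^E$ for which every $e^{y_j}$ is a grid value. Below, "polynomial" means polynomial in the input size and $\tau$.

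Let the rows of $Q$ be an orthonormal basis of $V$. With $Y=\operatorname{diag}(y)$, define
$$\phi(y)=\ln\det(Qe^YQ^T),\qquad P(y)=e^{Y/2}A^T(Ae^YA^T)^{-1}Ae^{Y/2}.$$
Thus $P(y)$ is the projector onto $e^{Y/2}V$. Writing $1_Z$ for the indicator vector of $Z$, put
$$\Lambda(Z)=\frac{\phi(\tau1_Z)+\phi(\tau1_{\bar Z})-m\tau}{\tau},\qquad H^y_{ij}=P(y)_{ij}^2,\qquad H^y(I,J)=\sum_{i\in I,\,j\in J}H^y_{ij}.$$
The numbers $e^{\tau\Lambda(Z)}$, and $H^y_{ij}$ for grid vectors $y$, are rational and computable in polynomial time. For $i\ne j$, the numbers $-H_{ij}^y$ are familiar as the covariances of a determinantal measure (see Lyons (2003)).

Given $Z$, let $\pi_1,\dots,\pi_m\in[0,1]$ be the eigenvalues of $Q_{\bullet Z}Q_{\bullet Z}^T$. The eigenvalues 1 and 0 have multiplicities $\dim V(Z)$ and $\dim V(\bar Z)$. So exactly $\lambda(Z)$ of them lie in $(0,1)$.

**Lemma 5.2:**

(a) $0\le\Lambda(Z)\le\lambda(Z)$, and at most $2\Lambda(Z)$ indices have $\pi_i(1-\pi_i)\ge4/\sqrt R$.

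(b) For pairwise disjoint $I,J,Z$,
$$0\le\Lambda(Z\cup I)+\Lambda(Z\cup J)-\Lambda(Z)-\Lambda(Z\cup I\cup J)\le2\tau\max_yH^y(I,J). \tag{5.1}$$
The maximum is over those $y\in[0,\tau]^E$ that are constant on each of $I$, $J$, $Z$ and the rest of $E$. In particular, $\Lambda$ is submodular.

(c) $|H^y(I,J)-H^{y'}(I,J)|\le2n\|y-y'\|_\infty$.

(d) Let $A^*$ be within gap $\delta\le1/(2\sqrt{Rn})$ of $A$. If $t\ge1$ and $\lambda^*(Z)\le t$, then $H^y(Z,\bar Z)\le t$ for all $y\in[0,\tau]^E$.

**Proof:** (a) We have $\phi(\tau1_Z)=\sum_i\ln(1+(R-1)\pi_i)$. The same formula with $1-\pi_i$ holds for $\bar Z$. Hence
$$\Lambda(Z)=\frac1\tau\sum_i\ln\Bigl(1+\pi_i(1-\pi_i)\frac{(R-1)^2}{R}\Bigr).$$
Each logarithm lies in $[0,\tau]$. It vanishes if $\pi_i\in\{0,1\}$, and is at least $\tau/2$ if $\pi_i(1-\pi_i)\ge4/\sqrt R$.

(b) Differentiation gives $\partial_i\phi=P_{ii}$ and, along any path of vectors $y$,
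$$\dot P=\tfrac12\bigl((I-P)\dot YP+P\dot Y(I-P)\bigr). \tag{5.2}$$
So $\partial_i\partial_j\phi=-H_{ij}^y$ for $i\ne j$. The second difference in (5.1), taken for the function $Z\mapsto\phi(\tau1_Z)$, is therefore
$$\int_0^\tau\!\!\int_0^\tau H^{\tau1_Z+u1_I+v1_J}(I,J)\,du\,dv.$$
For $Z\mapsto\phi(\tau1_{\bar Z})$ we get the same integral with $E\setminus(Z\cup I\cup J)$ in place of $Z$. Add the two and divide by $\tau$.

(c) By (5.2), $\|\dot P\|_F\le\sqrt n\,\|\dot y\|_\infty$. Also $H^y(I,J)=\|P(y)_{IJ}\|_F^2$ and $\|P\|_F\le\sqrt n$.

(d) Let $V^*$ be the row space of $A^*$, and let $P^*(y)$ project onto $e^{Y/2}V^*$. Scaling does not change connectivity. So, using the eigenvalues $\pi_i^*$ of this scaled space,
$$\|P^*(y)_{Z\bar Z}\|_F^2=\sum_i\pi^*_i(1-\pi^*_i)\le t/4.$$
A unit vector of $e^{Y/2}V$ has the form $e^{Y/2}u$ with $u\in V$ and $\|u\|\le1$. It is thus within $\delta\sqrt R$ of $e^{Y/2}V^*$. Hence $\|P(y)-P^*(y)\|_F\le\delta\sqrt{Rn}\le\frac12$, and $\|P(y)_{Z\bar Z}\|_F\le\frac12\sqrt t+\frac12\le\sqrt t$. ∎

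The difficulty in rounding is that different cuts are detected by different scalings. The next inequality lets us handle many cuts together. Its error is purely additive, so we can apply it at many scales without compounding a loss.

**Lemma 5.3:** Partition $E$ into possibly empty classes $E_0,\dots,E_5$, arranged in a cycle, and abbreviate $\Lambda(E_0\cup E_2)$ to $\Lambda(02)$, and so on. Suppose that the second difference in (5.1) is at most $\gamma$ whenever $I$ is a class, $J$ and $Z$ are unions of classes, and $J$ uses neither neighbor of $I$. Then
$$\Lambda(012)+\Lambda(234)+\Lambda(450)\le\Lambda(024)+7\gamma .$$

**Proof:** Taking $I=E_1,E_3,E_5$ in turn gives
$$\begin{aligned}
\Lambda(012)-\Lambda(02)&\le\Lambda(0124)-\Lambda(024)+\gamma,\\
\Lambda(234)-\Lambda(24)&\le\Lambda(01234)-\Lambda(0124)+\gamma,\\
\Lambda(450)-\Lambda(40)&\le\Lambda(E)-\Lambda(01234)+\gamma .
\end{aligned}$$
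Since $\Lambda(E)=\Lambda(\emptyset)=0$, the right sides sum to $3\gamma-\Lambda(024)$. Submodularity and two more uses of the hypothesis give
$$\Lambda(02)+\Lambda(24)+\Lambda(40)\le2\bigl(\Lambda(0)+\Lambda(2)+\Lambda(4)\bigr)\le2\Lambda(024)+4\gamma.$$
Add all four inequalities. ∎

Let $\mu$ be a rational probability vector on $E$. A **spread metric** is a semimetric $x$ on $E$ with values in $[0,1]$ such that $\sum_j\mu_jx_{ij}\ge\frac18$ for all $i$. For an integer $k\ge1$, let $\mathcal P_k$ be the polytope of spread metrics satisfying
$$\sum_{i<j}H_{ij}^y\,x_{ij}\le k\qquad\text{for all grid vectors } y. \tag{5.3}$$

**Lemma 5.4:** There is a $\rho=O(\tau\log^2n)$ with the following property. Given a rational spread metric $x$, we can find in polynomial time either a violated inequality (5.3), or a set $Z$ with
$$\mu(Z)\ge\tfrac1{32},\qquad\mu(\bar Z)\ge\tfrac1{32},\qquad\Lambda(Z)\le\rho k.$$
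This $Z$ separates no pair with $x_{ij}=0$.

**Proof:** *Step 1: two distant sets.* We grow regions as in Leighton and Rao (1999). Put $q=\lceil65\ln(64n)\rceil$ and $\Delta=1/(16q)$. For this step only, discard the points with $\mu_j<1/(64n)$.

Pick a remaining point. Grow a ball around it among the remaining points, from radius 0 in steps of $\Delta$, until the next step would multiply its measure by at most $65/64$. This takes at most $q$ steps. Call the ball a *core*, delete the next larger ball, and repeat.

The cores are more than $\Delta$ apart, and their total measure is at least $\frac{63}{64}\cdot\frac{64}{65}>\frac{31}{32}$. Each has radius at most $\frac1{16}$, and so has measure at most $\frac{15}{16}$ because $x$ is spread. We can therefore group the cores into sets $F_0,F_1$, each of measure at least $\frac1{32}$. For $F_0$, take one core of that measure if there is one, and otherwise add cores one at a time.

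*Step 2: periodic cuts.* Put $S=\lceil\log_3n\rceil$. For every $j\in E$ define
$$z_j=\bigl\lfloor 3^S\min\bigl(1,\ x(j,F_0)/\Delta\bigr)\bigr\rfloor,$$
where $x(j,F_0)$ is the distance from $j$ to $F_0$. Then $z=0$ on $F_0$ and $z=3^S$ on $F_1$. For $0\le s\le S$ and an integer $a$ modulo $2\cdot3^S$, let
$$Z_{s,a}=\{\,j\mid\lfloor(z_j+a)/3^s\rfloor\text{ is even}\,\}.$$
Let $M_s$ be the average of $\Lambda(Z_{s,a})$ over $a$. Every $Z_{S,a}$ separates $F_0$ from $F_1$, and separates no pair at distance zero. So it suffices to bound $M_S$.

For $s\ge1$ and each $a$, form the six classes
$$E_r=\{\,j\mid\lfloor(z_j+a)/3^{s-1}\rfloor\equiv r \pmod 6\,\}.$$
Test (5.3) for all grid vectors that are constant on each class. There are $O((n\tau)^6)$ of these for each of the $O(n\log n)$ pairs $(s,a)$. If a test fails we are done, so assume that all succeed.

*Step 3: comparing scales.* If $i$ and $j$ lie in distinct classes that are not neighbors, then $|z_i-z_j|\ge3^{s-1}+1$. Hence $x_{ij}\ge\Delta\,3^{s-1-S}$. For $I,J$ as in Lemma 5.3, every tested $y$ therefore has
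$$H^y(I,J)\le k\,3^{S-s+1}/\Delta.$$
By Lemma 5.2(c), this bound plus 1 holds for every $y\in[0,\tau]^E$ that is constant on each class. By Lemma 5.2(b), we may apply Lemma 5.3 with $\gamma=4\tau k\,3^{S-s+1}/\Delta$.

The union $024$ is $Z_{s-1,a}$. The unions $012$, $234$, $450$ are $Z_{s,a'}$ for $a'=a,\ a-2\cdot3^{s-1},\ a-4\cdot3^{s-1}$. Averaging over $a$ gives $3M_s\le M_{s-1}+7\gamma$, that is,
$$3^{s-S}M_s\le3^{s-1-S}M_{s-1}+28\tau k/\Delta .$$
Summing over $s$ and using $M_0\le n\le3^S$, we get $M_S\le1+28S\tau k/\Delta$. Return the best $Z_{S,a}$, and take $\rho=1+28S\tau/\Delta$. ∎

**Lemma 5.5:** For competitors within gap $1/(2\sqrt{Rn})$ of $A$, there is a deterministic polynomial $(\Lambda,\rho)$-splitter with $b=\frac1{32}$.

**Proof:** Let $\mu$ be $w/w(X)$ on $X$ and zero elsewhere. We use the rounding procedure as a separation routine, as in Carr, et al. (2000). For $k=1,2,\dots,n$, run the algorithm of Theorem 1.2 on $\mathcal P_k$. At each query, check the constraints of a spread metric and then apply Lemma 5.4. Stop as soon as a set $Z$ is returned.

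Fix a competitor and take $Z^*$ from Lemma 2.1. Put $x_{ij}=1$ if $Z^*$ separates $i$ and $j$, and $x_{ij}=0$ otherwise. By Lemma 5.2(d), this $x$ lies in $\mathcal P_{t(X)}$.

A run in which every query receives a violated inequality is also a valid run for the empty polytope, and so it declares the polytope empty. This cannot happen for $k=t(X)$. Thus we stop with $k\le t(X)$ and $\Lambda(Z)\le\rho\,t(X)$. ∎

It remains to turn small values of $\Lambda$ into small exact connectivities. We truncate from the root down. Related truncations appear in Grasedyck (2010) and Fishman and White (2015). Put $\beta=\varepsilon/(8n^3)$ and $\eta=\beta^2/3$.

**Lemma 5.6:** Suppose that $R\ge16/\eta^2$. Given a splitting tree, we can find in polynomial time a rational $m$-dimensional space $V'$, within gap $\varepsilon$ of $V$, whose connectivity satisfies $\lambda'(X)\le2\Lambda(X)$ at every node $X$.

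**Proof:** Let $P=P(0)$. For each node $X$, find a rational orthonormal basis of $\mathbb R^X$ whose values $e^TPe$ match the eigenvalues of $P_{XX}$ to within $\eta$. Jacobi's method with rational rotations does this in polynomial time.

Call a basis vector $e$ *empty* if $e^TPe\le3\eta$, *full* if $e^TPe\ge1-3\eta$, and *mixed* otherwise. An empty vector has $\|Pe\|\le\beta$, and a full one has $\|(I-P)e\|\le\beta$. A mixed vector corresponds to an eigenvalue $\pi_i\in[2\eta,1-2\eta]$. By Lemma 5.2(a), there are at most $2\Lambda(X)$ mixed vectors.

Start with $U=V$, and visit parents before children. At each node treat the basis vectors in turn:

- If $e$ is empty, replace $U$ by $(I-ee^T)U$.
- If $e$ is full, change $U$ by replacing $U^\perp$ with $(I-ee^T)U^\perp$.

There are at most $K=2n^2$ steps. We claim that each preserves the dimension of $U$ and increases its gap $\theta$ from $V$ by at most $2\beta$. By symmetry, take $e$ empty. By induction, $\xi=\theta+\beta\le2K\beta\le\frac12$.

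Write a unit vector $u\in U$ as $v+r$, with $v=Pu$ and $\|r\|\le\theta$. Then $|e^Tv|\le\beta$, and
$$(I-ee^T)u=v+(I-ee^T)r-(e^Tv)e.$$
This vector is within $\xi$ of $V$. Its norm is at least $\sqrt{1-\xi^2}$, because $|e^Tu|\le\xi$. So the dimension is preserved, and the new gap is at most
$$\xi/\sqrt{1-\xi^2}\le\xi+\xi^3\le\theta+2\beta,$$
where we used $8K^3\beta^2\le1$. This proves the claim, and the final gap is at most $2K\beta\le\varepsilon$.

The basis vectors at $X$ are orthogonal. So just after $X$ is visited, all its full vectors lie in $U$ and all its empty vectors lie in $U^\perp$. The connectivity of $X$ is the dimension of the restriction of $U$ to $X$, minus $\dim U(X)$. It is therefore at most the number of mixed vectors.

Every later $e$ is supported in $X$ or in $\bar X$. Then $I-ee^T$ maps each of $\mathbb R^X$ and $\mathbb R^{\bar X}$ into itself. It is injective on the space to which it is applied, so by (2.1) it cannot increase the connectivity of $X$ in that space. Since $U$ and $U^\perp$ have the same connectivities, the bound survives to the final space $V'$.

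Finally, keep a basis of $U$ in reduced echelon form. Its entries are ratios of maximal minors. The maximal minors of $U$ and $U^\perp$ agree up to order, signs and a common factor. Each step transforms them linearly, with coefficients of polynomial length over a common denominator. Their lengths thus grow only additively, and stay polynomial. ∎

**Proof of Theorem 5.1:** Let $R$ be the least grid value that is at least $16/\eta^2$. Then $\sqrt R\le900\,n^6/\varepsilon^2$. Hence $\tau=O(\log(n/\varepsilon))$ and $\varepsilon^2/(3n)^7\le1/(2\sqrt{Rn})$.

Run the Dissection Algorithm with the splitter of Lemma 5.5. Apply Lemma 5.6 to its tree, and then apply Lemma 2.2 to $V'$ to get $\hat A$. Statement (1) holds with $A'=AP'$, where $P'$ projects onto $V'$.

Since $\Lambda$ is non-negative, symmetric and submodular, each child $X'$ of $X$ has $\Lambda(X')\le\Lambda(X)+\Lambda(Z_X)$. By induction from the root, $\Lambda(X')\le K_j$ for every $j\in X$. So, computing $g$ in $V'$,
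$$g(X)\le\lambda'(X')\le2K_j\qquad(j\in X).$$
Thus $h_j(\hat A)\le1+2l_0K_j$ for every column that is not light. Lemma 2.3 with $\alpha=2l_0$ gives the factor $O(\rho l_0^2)=O(\tau\log^4n)$. ∎

**Corollary 5.7:** Suppose that we are given a bound $\kappa$ on the absolute entries of $B^{-1}A$ over all bases $B$. Then a deterministic algorithm, polynomial in the input size and $\log\kappa$, approximates PWSP within $O(\log^3n\,\log(n\kappa))$ with no perturbation. With unit weights the same holds for the height.

By Cramer's rule this covers integer matrices whose $m\times m$ minors are at most $\kappa$ in absolute value. In particular it covers totally unimodular matrices.

**Proof:** Fix $Z$, and let $v\in V$ be a unit vector corresponding to an eigenvalue $\pi\in(0,1)$. Then $\|v_Z\|^2=\pi$ and $v\perp V(\bar Z)$.

Choose a basis $B$ that contains a maximal independent subset of $Z$. Let $v'\in V$ agree with $v$ on the basic columns in $Z$ and vanish on the other basic columns. Then $v'-v\in V(\bar Z)$, so $1\le\|v'\|\le n\kappa\sqrt\pi$. The same argument applies to $\bar Z$ and $1-\pi$. Hence $\pi(1-\pi)\ge1/(2n^2\kappa^2)$.

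Let $R$ be the least grid value that is at least $64n^4\kappa^4$. Lemma 5.2(a) gives $\lambda\le2\Lambda$, so Lemma 5.5 supplies a $(\lambda,2\rho)$-splitter. Apply Lemma 2.2 to $V$ itself, and Lemma 2.3 with $\alpha=1$. ∎

## 6. Conclusions and Extensions

The method also finds hidden hierarchical low-rank structure in dense matrices, a task treated heuristically by Yu, et al. (2017). For an $n\times n$ matrix $M$ and a splitting tree on its indices, take the maximum over nodes $X$ of
$$\operatorname{rank}M_{X\bar X}+\operatorname{rank}M_{\bar XX}. \tag{6.1}$$
The **hierarchical rank** of $M$ is the minimum of this value over all trees.

**Corollary 6.1:** Let $M$ be rational with $\|M\|_2\le1$, and let $0<\varepsilon\le\frac12$. Suppose that some real $M^*$ with $\|M-M^*\|_2\le\varepsilon^2/(11n)^7$ has hierarchical rank at most $r$, where $r\ge1$. In time polynomial in the input size and $\log(1/\varepsilon)$, we can find a tree and a matrix $M'$ with $\|M-M'\|_2\le\varepsilon$ for which (6.1) is $O(r\log^3n\,\log(n/\varepsilon))$ at every node.

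**Proof:** Take $A=(I\ \ M)$ and $A^*=(I\ \ M^*)$, and choose $R$ as in Theorem 5.1 for $2n$ columns and tolerance $\varepsilon/8$. The gap between $A$ and $A^*$ is at most $\|M-M^*\|_2$, so $A^*$ is a competitor. Pair column $j$ with column $n+j$. The connectivity of a union of pairs is (6.1).

For any set $X$ of at least two pairs, the best tree for $M^*$ has a node containing between one third and two thirds of $X$. Use this node as $Z^*$ in the proof of Lemma 5.5, with unit weights and the extra equations $x_{j,n+j}=0$. We obtain a union of pairs $Z$ that is $\frac1{32}$-balanced for $X$ and has $\Lambda(Z)\le\rho r$.

Recursion gives a tree with $O(\log n)$ levels, and hence $\Lambda(X)=O(\rho r\log n)$ at every node. Apply Lemma 5.6 to get $V'$. A unit vector $(u,v)\in V'$ has $\|v-uM\|\le\varepsilon/4$, and so $\|u\|\ge\frac14$. Therefore $V'$ is the row space of some $(I\ \ M')$ with $\|M'-M\|_2\le\varepsilon$. ∎

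Our results have three limits. First, Theorem 5.1 bounds the change in the data, not the resulting change in the solution of the linear program. We do not know whether a polylogarithmic factor is possible for all rational matrices with no perturbation. Second, depth controls the orthogonalized matrix and the cost of updating $L$, but we have not approximated the minimum number of non-zeros in $L$ itself. Third, the running time in Section 5 is a polynomial of high degree.

The proof does suggest a heuristic, which we have not tested. A projective algorithm already works with the projectors $P(y)$ for many scalings. One could partition the average of their graphs $H^y$, rescale one side of the resulting cut, add the new graph to the average, and repeat.
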